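# What Can a Stable Recurrent Neural Network Certify? Glimpses, Classes, and Noisy Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable recurrent neural network (RNN) that classifies sequences comes with a certified radius, determined by its margin and its Lipschitz constants. We ask which tasks admit a large radius when the network may be chosen freely. For Euclidean contraction and inputs in the unit ball of $\mathbb R^a$, a classifier with radius $\rho$ can be evaluated from $O(\rho^{-2})$ randomly chosen inputs and distinguishes at most $\exp(O(a\rho^{-2}))$ classes. Both bounds are optimal. We then show that the best radius of every task is polynomially equivalent to the noise level at which the task can be solved by adaptive sum pooling. No bound depends on the width, the nonlinearity, the sequence length, or the contraction rate.

## I. Introduction

A robot that identifies a map by flying over it collects a long sequence of local glimpses, any of which may be perturbed. Liu, Amini, Takáč, and Motee [1] feed such sequences to a stable RNN and derive a radius within which no perturbation changes the label. Their analysis starts from a trained network. If the radius is small, a designer needs to know whether the network or the task is responsible. This raises three questions: (i) How many of the glimpses can a certified classifier need? (ii) How many maps can it tell apart? (iii) Which tasks can be certified at all?

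We study these questions for arbitrary Lipschitz transition maps. One might expect enough hidden units, together with a contraction rate $\lambda$ close to one, to remove every limitation. For Euclidean contraction they do not.

Known limitations of stable RNNs disappear in that regime. Such networks are approximated by finite-memory machines [2]. Miller and Hardt [3, Lemma 1] show, in our notation, that the last $\log(1/\rho)/\log(1/\lambda)$ inputs suffice, a number that diverges as $\lambda\to1$. The long-memory obstruction of [4] also vanishes as $\lambda\to1$. Packing bounds on distinguishable states [5], [6] compare volumes and grow exponentially with the state dimension. The dimension bound of [7] needs a low-dimensional set of input sequences, and the entropy bounds of [8] concern classes of systems.

For linear recurrences, the terminal state is a sum, so sampling and entropy estimates follow from Maurey's empirical method [9], [10]. We extend that method to nonlinear recurrences. We use the variance recursion familiar from stochastic approximation, importance-weighted steps like those of [11], and multilevel sampling in the spirit of [12]. Our pooling model is a one-pass form of Kearns's statistical queries [13], which are known to simulate first-order convex optimization [14]. The passage from noisy pooling to a certificate is related to adaptive randomized smoothing [15], although here it must produce a deterministic contraction.

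*Our Contributions:* Theorem 1 shows that $O(\rho^{-2})$ random glimpses suffice, whatever the value of $\lambda$. Theorem 2 bounds the number of classes by $\exp(310a/\rho^2)$, whatever the width. Theorem 3 approximates every stable RNN, uniformly over its inputs, by a bounded number of pooling rounds. It leads to the main result, Theorem 4: for every task,

$$\tfrac15\,\sigma_\lambda\;\le\;\rho_\lambda\;\le\;12\,(\sqrt a\,\sigma_\lambda)^{1/5},$$

where $\rho_\lambda$ is the best certified radius and $\sigma_\lambda$ is the noise level tolerated by pooling.

The model is set up in §III and normalized in §IV. Questions (i) and (ii) are answered in §V, and question (iii) in §VI. The examples in §VII address sharpness and show that the Euclidean hypothesis is needed.

## II. Mathematical Notations

Unless stated otherwise, $\|\cdot\|$ is a Euclidean or real Hilbert norm, and $d(z,S)$ is the distance from a point to a set. The closed unit ball of $\mathbb R^a$ is $\mathbb B$. The entries of a sequence $x=(x(1),\dots,x(T))\in\mathbb B^T$ are called *frames*, and $\|x\|_{\ell_\infty}=\max_t\|x(t)\|$. The variance of a random vector $Z$ is $\mathbb E\|Z-\mathbb EZ\|^2$. Logarithms are natural, and $r_+=\max\{r,0\}$.

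For $\lambda\in(0,1)$, we write

$$w_t=(1-\lambda)\lambda^{T-t},\qquad w(I)=\sum_{t\in I}w_t .$$

Note that $w(\{1,\dots,T\})<1$.

## III. Problem Statement

A *task* consists of $m\ge2$ disjoint, nonempty, finite sets $\mathcal X_1^*,\dots,\mathcal X_m^*\subset\mathbb B^T$ of nominal sequences. A *stable classifier* runs

$$h(t;x)=F\big(h(t-1;x),x(t)\big),\qquad h(0;x)=0,$$

where $F:\mathbb R^b\times\mathbb B\to\mathbb R^b$ satisfies

$$\|F(h,u)-F(h',u')\|\le\lambda\|h-h'\|+\kappa\|u-u'\| \tag{1}$$

with $\lambda\in(0,1)$ and $\kappa>0$. A linear change of coordinates covers contraction in any constant quadratic metric, as in [16], provided all state distances are measured in that metric.

The classifier outputs $k$ when $h(T;x)$ lies in

$$\mathcal D_k=\{h:(W_ch+b_c)_k>(W_ch+b_c)_j\ \text{ for all } j\ne k\}.$$

Equivalently, the belief vector $\mathrm{Softmax}(W_ch+b_c)$ lies in the $k$th Voronoi cell of [1].

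**Definition 1.** The *margin* and the *certified radius* of a stable classifier are

$$\gamma=\min_k\min_{x\in\mathcal X_k^*}d\big(h(T;x),\mathbb R^b\setminus\mathcal D_k\big),\qquad \rho=\frac{(1-\lambda)\gamma}{\kappa}.$$

For a given task and rate $\lambda$, let $\rho_\lambda$ be the supremum of $\rho$ over all $b,F,\kappa,W_c,b_c$.

Iterating (1) shows that $\tilde x$ receives the label of a nominal $x$ whenever $\|x-\tilde x\|_{\ell_\infty}<\rho$. This is the argument of [1, Theorems 1 and 2], where $\gamma$ is estimated from below using $\|W_c\|$ and a Lipschitz constant of Softmax. Our upper bounds therefore also apply to the smallest of the class radii obtained there.

One constant in [1] must be corrected for this comparison. The Lipschitz constant of Softmax is $1/2$, approached near the belief $(\frac12,\frac12,0,\dots,0)$, so the value $1/\sqrt m$ is not valid for $m\ge5$.

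Our *objective* is to describe $\rho_\lambda$ in terms of the task alone.

## IV. Stable Recurrent Neural Networks as Nonexpansive Cascades

It is convenient to move the contraction into the input weights and to let the maps depend on time.

**Definition 2.** A *cascade* on a Hilbert space $\mathcal H$ consists of an initial state $z_0$ and maps $G_1,\dots,G_T:\mathcal H\times\mathbb B\to\mathcal H$ with

$$\|G_t(z,u)-G_t(z',u')\|\le\|z-z'\|+w_t\|u-u'\|. \tag{2}$$

Its states are $z_t(x)=G_t(z_{t-1}(x),x(t))$. Its *separation* is the least distance between terminal states of nominal sequences from different classes. We denote by $C_t$ the convex hull of the nominal states at time $t$.

**Lemma 1.**

(i) *For a stable classifier with radius $\rho$, the states $z_t(x)=w_th(t;x)/\kappa$ form a cascade. If $x\in\mathcal X_k^*$ and $\|c-z_T(x)\|<\rho$, then $\kappa c/(1-\lambda)\in\mathcal D_k$. In particular, the separation is at least $2\rho$, and $\rho\le1$.*

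(ii) *If a cascade has separation $\Delta>0$, then some stable classifier with rate $\lambda$ has radius at least $\Delta/3$. For this it suffices that (2) hold for $z,z'\in C_{t-1}$.*

*Proof.* (i) Take $G_t(z,u)=(w_t/\kappa)F(\kappa z/w_{t-1},u)$. Since $w_{t-1}=\lambda w_t$, inequality (1) becomes (2). The second assertion restates Definition 1. The cells $\mathcal D_k$ are disjoint, so the separation is at least $2\rho$. By (2), it is at most $2\sum_tw_t<2$.

(ii) Translate so that $z_0=0$. The nearest-point projection $P_t$ onto $C_t$ is nonexpansive. Replace $G_t(z,u)$ by $P_tG_t(P_{t-1}z,u)$. The new maps are bounded, satisfy (2) everywhere, and have the same nominal states. Restrict them to the finite-dimensional span of those states, and add coordinates if its dimension is less than $m$.

Let $Z_k$ be the set of terminal states of class $k$. Follow $G_T$ by the map whose first $m$ coordinates are

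$$\big(\Delta/2-d(z,Z_k)\big)_+,\qquad k=1,\dots,m,$$

and whose other coordinates vanish. Each coordinate is 1-Lipschitz, and at most one is nonzero at any point. If $z$ and $z'$ have positive values $r$ and $r'$ in different coordinates, the triangle inequality gives $r+r'\le\|z-z'\|$. The map is therefore nonexpansive. It sends class $k$ to $\Delta/2$ times the $k$th basis vector, so reading the first $m$ coordinates gives margin $\Delta/(2\sqrt2)$.

It remains to remove the time dependence. For $0<\mu<\lambda$, put

$$H_t(h,u)=\mu^{t-T}G_t(\mu^{T-t+1}h,u).$$

These maps are bounded and generate the states $\mu^{t-T}z_t$. They are $\mu$-Lipschitz in $h$ and $\kappa$-Lipschitz in $u$, where $\kappa=(1-\lambda)(\lambda/\mu)^T$.

The numbers $\vartheta_t=(1-\mu^t)/(1-\mu)$ are distinct. Choose nonnegative Lipschitz functions $\chi_1,\dots,\chi_T$ on $\mathbb R$ that sum to one and satisfy $\chi_t(\vartheta_{t-1})=1$. Add a clock coordinate $\theta$, and define

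$$F((h,\theta),u)=\Big(\sum_t\chi_t(\theta/R)H_t(h,u),\ \mu\theta+R\Big). \tag{3}$$

After $t$ steps the clock equals $R\vartheta_t$, so step $t$ applies $H_t$. The map $F$ is $\kappa$-Lipschitz in $u$. Since the $H_t$ are bounded, its Lipschitz constant in $(h,\theta)$ is at most $\mu+O(1/R)$, which is below $\lambda$ for large $R$. The radius is $(\mu/\lambda)^T\Delta/(2\sqrt2)$, and this exceeds $\Delta/3$ when $\mu$ is close to $\lambda$. ∎

Thus $\rho_\lambda$ is, within a constant factor, the best separation that a cascade can achieve.

## V. Random Glimpses and the Number of Classes

Arbitrary errors in a cascade can add up linearly. Unbiased errors add up in squares, even when the maps are nonlinear and nonsmooth.

**Lemma 2.** *Fix a cascade and a sequence $x$. Suppose that, conditionally on the past, a random state $\hat z_t$ has mean $G_t(\hat z_{t-1},x(t))$ and variance at most $v_t$. Then*

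$$\mathbb E\|\hat z_t-z_t(x)\|^2\le\mathbb E\|\hat z_{t-1}-z_{t-1}(x)\|^2+v_t .$$

*Proof.* The conditional mean-square error equals the conditional variance plus $\|G_t(\hat z_{t-1},x(t))-G_t(z_{t-1}(x),x(t))\|^2$. Apply (2) and take expectations. ∎

This allows a robot to skip most frames and give extra weight to those it observes.

**Theorem 1.** *Consider a stable classifier with radius $\rho>0$, and let $K>0$. Let $\xi_t$ be independent Bernoulli variables with means $\alpha_t=\min\{1,Kw_t\}$. Starting from $\hat h(0)=0$, set*

$$\hat h(t)=F(\hat h(t-1),0)+\frac{\xi_t}{\alpha_t}\Big[F(\hat h(t-1),x(t))-F(\hat h(t-1),0)\Big].$$

*This recursion reads at most $K$ frames in expectation. For every $x\in\mathbb B^T$,*

$$\mathbb E\|\hat h(T)-h(T;x)\|^2\le\frac{\kappa^2}{(1-\lambda)^2K}.$$

*With the original readout, it mislabels each nominal sequence with probability at most $1/(K\rho^2)$.*

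*Proof.* Frame $t$ is read only when $\xi_t=1$, and $\sum_t\alpha_t\le K$. In the coordinates of Lemma 1(i), the recursion is

$$\hat z_t=G_t(\hat z_{t-1},0)+\frac{\xi_t}{\alpha_t}\Big[G_t(\hat z_{t-1},x(t))-G_t(\hat z_{t-1},0)\Big]. \tag{4}$$

Its conditional mean is $G_t(\hat z_{t-1},x(t))$. The bracket has norm at most $w_t$, so the conditional variance is at most $(1/\alpha_t-1)w_t^2\le w_t/K$. Lemma 2 gives $\mathbb E\|\hat z_T-z_T(x)\|^2\le1/K$. Rescaling gives the mean-square bound. The last assertion follows from Markov's inequality and Lemma 1(i). ∎

The saving is in observations, since the state is still updated at every step. To bound the number of classes, we also sample the precision at which each frame is read.

**Theorem 2.** *A stable classifier with $m$ classes and radius $\rho>0$ satisfies*

$$\log m\le 310\,a/\rho^2 .$$

*Proof.* Let $N_0=\{0\}$. For $j\ge1$, the volume bound [17] gives a $2^{-j}$-net $N_j\subset\mathbb B$ with $|N_j|\le(3\cdot2^j)^a$. Let $\pi_j$ send each point of $\mathbb B$ to a nearest point of $N_j$. For the cascade of Lemma 1(i), put

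$$D_{t,j}(z,u)=G_t(z,\pi_ju)-G_t(z,\pi_{j-1}u).$$

Then $\|D_{t,j}\|\le3w_t2^{-j}$ and $G_t(z,u)=G_t(z,0)+\sum_{j\ge1}D_{t,j}(z,u)$.

Let $K=36/\rho^2$, and take independent Bernoulli variables $\xi_{t,j}$ with means $\alpha_{t,j}=\min\{1,Kw_t2^{-j}\}$. Almost surely, only finitely many are nonzero. Starting from $z_0$, define

$$\hat z_t=G_t(\hat z_{t-1},0)+\sum_{j\ge1}\frac{\xi_{t,j}}{\alpha_{t,j}}D_{t,j}(\hat z_{t-1},x(t)).$$

The conditional mean is $G_t(\hat z_{t-1},x(t))$, and the conditional variance is at most $\sum_j9w_t2^{-j}/K=9w_t/K$. By Lemma 2 and Markov's inequality,

$$\Pr\{\|\hat z_T-z_T(x)\|\ge\rho\}\le 9/(K\rho^2)=1/4. \tag{5}$$

For fixed $\xi$, the estimate $\hat z_T$ depends on $x$ only through the pairs $(\pi_jx(t),\pi_{j-1}x(t))$ with $\xi_{t,j}=1$. It therefore takes at most $e^{\Lambda}$ values, where

$$\Lambda=a\sum_{t,j}\xi_{t,j}\log(9\cdot2^{2j-1}).$$

Moreover,

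$$\mathbb E\Lambda\le aK\sum_{j\ge1}2^{-j}\log(9\cdot2^{2j-1})=aK\log72 .$$

Select one nominal sequence from each class. Let $f(\xi)$ be the fraction of these sequences for which the event in (5) occurs. Then

$$\mathbb E\big[4f+\Lambda/(aK\log72)\big]\le2 .$$

Hence some $\xi$ has both $f\le1/2$ and $\Lambda\le2aK\log72$. For this $\xi$, at least $m/2$ of the sequences are estimated with error less than $\rho$. Their terminal states are at least $2\rho$ apart, so their estimates are distinct. Therefore

$$\log m\le\log2+72(\log72)\,a/\rho^2\le310\,a/\rho^2,$$

where the last step uses $\rho\le1$. ∎

The certified radius must thus decay at least as fast as $\sqrt{a/\log m}$ as the catalog of maps grows. Section VII-A shows that Theorems 1 and 2 are optimal up to constants.

## VI. Pooling Criterion for Certifiability

Being solvable from few glimpses is necessary for certifiability, but §VII-B shows that it is not sufficient. A two-sided criterion comes from a robot that only sees noisy sums.

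**Definition 3.** A *pooling strategy* divides $\{1,\dots,T\}$ into fixed consecutive intervals $I_1,\dots,I_n$, called *legs*, and fixes a dimension $D$. On leg $j$ it obtains one reading

$$Y_j=\sum_{t\in I_j}w_t\,\psi_t(Y_{<j},x(t))+\sigma g_j .$$

Here $Y_{<j}$ denotes the earlier readings, and the $g_j$ are independent standard Gaussian vectors in $\mathbb R^D$. The features $\psi_t$ are measurable, take values in $\mathbb R^D$, and are 1-Lipschitz in the frame. The output label is a measurable function of the readings.

The *noise tolerance* $\sigma_\lambda$ of a task is the supremum of those $\sigma>0$ for which some strategy labels every nominal sequence correctly with probability at least $2/3$.

Frames within a leg do not interact, while an RNN may combine its state with a new frame nonlinearly at every step. Nevertheless, a bounded number of legs suffices to follow any cascade.

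**Theorem 3.** *For every cascade and every $\epsilon\in(0,1]$, there are $n\le3\epsilon^{-3}$ legs and continuous maps $A_j(c)$ and $\psi_t(c,u)$, with $\psi_t$ 1-Lipschitz in $u$, having the following property. For all $x\in\mathbb B^T$ and all vectors $\zeta_1,\dots,\zeta_n$, the recursion*

$$c_0=z_0,\qquad c_j=A_j(c_{j-1})+\sum_{t\in I_j}w_t\psi_t(c_{j-1},x(t))+\zeta_j \tag{6}$$

*satisfies*

$$\|c_n-z_T(x)\|\le2\epsilon+\sum_j\|\zeta_j\|.$$

*Proof.* Form the legs from left to right. Each is the longest available interval of weight at most $\epsilon^3$, unless its first frame is heavier than that, in which case it is a singleton. Any two consecutive legs together weigh more than $\epsilon^3$. Hence $n\le2\epsilon^{-3}+1\le3\epsilon^{-3}$.

For each leg $I=\{t_0+1,\dots,t_1\}$, we construct $A$ and $\psi_t$ such that, for all $c$ and $x$,

$$\Big\|A(c)+\sum_{t\in I}w_t\psi_t(c,x(t))-z_{t_1}(x)\Big\|\le\sqrt{\|c-z_{t_0}(x)\|^2+\epsilon^2w(I)}+\epsilon\,w(I). \tag{7}$$

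For a singleton $\{t\}$, take $A=0$ and $\psi_t=G_t/w_t$. Then (7) follows from (2).

Otherwise $w(I)\le\epsilon^3$. Run (4) on $I$, starting from $c$, with $K=\epsilon^{-2}$. On this leg $\alpha_t=Kw_t$. Let $Z(J)$ be the final state when the set of sampled times is $J\subseteq I$. Every step applies the nonexpansive map $G_t(\cdot,0)$. A sampled step then adds a vector that has norm at most $1/K$ and is $(1/K)$-Lipschitz in the frame. Define

$$A(c)=Z(\emptyset),\qquad\psi_t(c,x(t))=K\big(Z(\{t\})-Z(\emptyset)\big).$$

These maps are continuous, $\psi_t$ is 1-Lipschitz in the frame, and $\|\psi_t\|\le1$.

If $t$ is the first element of a nonempty $J$, the runs for $J$ and $\{t\}$ agree through time $t$. Afterward, one of them receives $|J|-1$ further additions. Thus $\|Z(J)-Z(\{t\})\|\le(|J|-1)/K$. Together with $\|\psi_t\|\le1$, this gives, for every $J$,

$$\Big\|Z(J)-A(c)-\frac1K\sum_{t\in J}\psi_t(c,x(t))\Big\|\le\frac{2(|J|-1)_+}{K}\le\frac{|J|(|J|-1)}{K}.$$

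Now average over the random set $J$. Independence gives $\mathbb E[|J|(|J|-1)]\le K^2w(I)^2$, so

$$\Big\|\mathbb EZ(J)-A(c)-\sum_{t\in I}w_t\psi_t(c,x(t))\Big\|\le Kw(I)^2\le\epsilon\,w(I).$$

On the other hand, Jensen's inequality, Lemma 2, and the variance bound for (4) give

$$\|\mathbb EZ(J)-z_{t_1}(x)\|^2\le\|c-z_{t_0}(x)\|^2+\epsilon^2w(I).$$

These two estimates prove (7).

Finally, let $W_j=w(I_1\cup\dots\cup I_j)$. For nonnegative $r,s,v$, we have $\sqrt{(r+s)^2+v}\le\sqrt{r^2+v}+s$. Induction using (7) therefore bounds the error at the end of leg $j$ by

$$\epsilon\sqrt{W_j}+\epsilon W_j+\sum_{i\le j}\|\zeta_i\|.$$

Since $W_n<1$, the theorem follows. ∎

The approximation (6) is deterministic and holds for all inputs at once. To implement it with noisy readings, we must remove the noise at a cost that does not depend on the width of the network.

**Lemma 3.** *Let $\psi_t:\mathbb B\to\mathbb R^D$, $t\in I$, be 1-Lipschitz, and let $S=\sum_{t\in I}w_t\psi_t(x(t))$. Let $g$ be a standard Gaussian vector. There is an estimator $\hat S$ based on $S+\sigma g$ such that, for every $x$,*

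$$\mathbb E\|\hat S-S\|^2\le\sigma\sqrt a\,w(I).$$

*Proof.* We use the standard least-squares argument. Let $\hat S$ be the projection of $S+\sigma g$ onto the convex hull of all possible values of $S$. The projection inequality gives $\|\hat S-S\|^2\le\sigma\langle g,\hat S-S\rangle$. Hence

$$\mathbb E\|\hat S-S\|^2\le\sigma\sum_{t\in I}w_t\,\mathbb E\max_{u\in\mathbb B}\langle g,\psi_t(u)\rangle .$$

The Sudakov–Fernique inequality [17] states that, of two centered Gaussian processes, one with smaller mean-square increments has a smaller expected supremum. Compare $\langle g,\psi_t(u)\rangle$ with $\langle g',u\rangle$, where $g'$ is standard Gaussian in $\mathbb R^a$. Each expected maximum is then at most $\mathbb E\|g'\|\le\sqrt a$. ∎

We can now prove the criterion.

**Theorem 4.** *For every task and every $\lambda\in(0,1)$,*

$$\tfrac15\,\sigma_\lambda\le\rho_\lambda\le12\,(\sqrt a\,\sigma_\lambda)^{1/5}.$$

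*Proof.* *Upper bound.* Take a stable classifier with radius $\rho>0$, and set

$$\epsilon=\rho/9,\qquad\sigma=\epsilon^5/(3\sqrt a).$$

Apply Theorem 3 to its cascade. On leg $j$, use the features $\psi_t(c_{j-1},\cdot)$. Estimate the noiseless sum $S_j$ by Lemma 3, and put $c_j=A_j(c_{j-1})+\hat S_j$. Since $c_{j-1}$ is a function of the earlier readings, this is a pooling strategy.

It realizes (6) with $\zeta_j=\hat S_j-S_j$. Applying Lemma 3 conditionally on the earlier readings, and then the Cauchy–Schwarz inequality, gives

$$\sum_j\mathbb E\|\zeta_j\|\le\sum_j\sqrt{\sigma\sqrt a\,w(I_j)}\le\sqrt{n\sigma\sqrt a}\le\epsilon .$$

Thus $\mathbb E\|c_n-z_T(x)\|\le\rho/3$. By Markov's inequality and Lemma 1(i), the readout applied to $\kappa c_n/(1-\lambda)$ is correct with probability at least $2/3$. Hence $\sigma_\lambda\ge(\rho/9)^5/(3\sqrt a)$. The bound follows because $9\cdot3^{1/5}<12$.

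*Lower bound.* Take a successful strategy with noise $\sigma$. We build a cascade whose terminal state is a multiple of the square root of the density of the readings.

Let $\varphi$ be the square root of the density of $\sigma g_1$. On $\mathcal H=L^2((\mathbb R^D)^n)$, set

$$z_0(y)=2\sigma\prod_{j=1}^n\varphi(y_j).$$

For $t\in I_j$, define

$$G_t(z,u)(y)=z\big(y_1,\dots,y_{j-1},\ y_j-w_t\psi_t(y_{<j},u),\ y_{j+1},\dots,y_n\big).$$

For fixed $u$, this is a linear isometry, by translation invariance in $y_j$. By induction, the state before and after each step of leg $j$ has the form

$$2\sigma\prod_{i\le j}\varphi\big(y_i-s_i(y_{<i})\big)\prod_{i>j}\varphi(y_i), \tag{8}$$

where $s_i$ is the weighted sum of the features already processed in leg $i$. In particular, $z_T(x)=2\sigma\sqrt{f_x}$, where $f_x$ is the joint density of the readings on input $x$.

A Gaussian integral gives

$$\|\varphi(\cdot-v)-\varphi(\cdot-v')\|^2=2-2e^{-\|v-v'\|^2/(8\sigma^2)}\le\frac{\|v-v'\|^2}{4\sigma^2}.$$

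Let $z$ have the form (8). Integrate first over $y_{>j}$, then over $y_j$ using this estimate, and finally over $y_{<j}$. The result is

$$\|G_t(z,u)-G_t(z,u')\|\le w_t\|u-u'\|.$$

By linearity in $z$ and the triangle inequality, the same bound holds throughout $C_{t-1}$. Thus (2) holds there.

If $x$ and $x'$ belong to different classes, the event that the strategy outputs the label of $x$ has probabilities differing by at least $1/3$. By the Cauchy–Schwarz inequality,

$$\frac13\le\frac12\int|f_x-f_{x'}|\le\big\|\sqrt{f_x}-\sqrt{f_{x'}}\big\|.$$

The separation is therefore at least $2\sigma/3$. Lemma 1(ii) yields a finite-dimensional, time-invariant stable classifier with radius at least $2\sigma/9\ge\sigma/5$. ∎

For fixed input dimension, a family of tasks has certified radii bounded away from zero exactly when its noise tolerances are bounded away from zero. The constants do not involve $\lambda$, so the same holds when both quantities are optimized over $\lambda$.

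Theorem 3 also gives an obstruction that is easy to check and does not involve $a$.

**Corollary 1.** *Suppose that some distribution on the nominal sequences has pairwise independent frames and gives each class probability at most $1/2$. Then*

$$\rho_\lambda\le8v^{1/5},\qquad v=\sum_tw_t^2\,\mathbb E\|x(t)\|^2 .$$

*Proof.* The hypotheses imply $0<v\le1$. Apply Theorem 3 with $\epsilon=v^{1/5}$ to the cascade of a classifier with radius $\rho$. Choose each $\zeta_j$ so that the sum in (6) is replaced by its expectation. By induction, every $c_j$ is then deterministic. Pairwise independence and the Lipschitz property give

$$\mathbb E\|\zeta_j\|^2\le\sum_{t\in I_j}w_t^2\,\mathbb E\|x(t)\|^2 .$$

Consequently, $\mathbb E\|c_n-z_T(x)\|\le2\epsilon+\sqrt{nv}\le4\epsilon$. The open ball of radius $\rho$ about $c_n$ contains terminal states of at most one class, so this expectation is at least $\rho/2$. ∎

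## VII. Case Studies

### A. A Large Catalog of Maps

Fix $a\ge1$ and an integer $r\ge17$. Let $T$ be a multiple of $r$, and let $\lambda=1-1/T$. Then $w_t\ge1/(eT)$ for $1\le t\le T$.

By Hoeffding's inequality, a Hamming ball of radius $ar/4$ contains at most a fraction $e^{-ar/8}$ of $\{\pm1\}^{ar}$. Greedy selection thus gives $m\ge e^{ar/8}$ words at mutual Hamming distance at least $ar/4$. Cut each word into $r$ frames, scale them by $1/\sqrt a$, and hold each frame for $T/r$ steps. Make each resulting sequence its own class.

Consider the cascade on $(\mathbb R^a)^r$ that adds $x(t)/(eT)$ to block $i$ during the $i$th holding period. Its separation is at least $1/(e\sqrt r)$. Lemma 1(ii) and Theorem 2 give

$$\frac1{9\sqrt r}\le\rho_\lambda\le\frac{50}{\sqrt r}.$$

Hence $\log m\ge a/(648\rho_\lambda^2)$, so Theorem 2 has the optimal order in both $a$ and $\rho$.

Now draw the class uniformly. By Fano's inequality, observations that identify it with probability $2/3$ carry at least $\frac23\log m-\log2\ge ar/24$ nats of information. One frame carries at most $a\log2$ nats. Any successful scheme that chooses its sampling times independently of $x$ must therefore read at least $r/17=\Omega(\rho_\lambda^{-2})$ frames on average. This matches Theorem 1.

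For pooling, we use the identity of Guo, Shamai, and Verdú [18]. For a bounded random vector $S$ and an independent standard Gaussian vector $g$, the mutual information satisfies

$$\mathsf I(S;S+\sigma g)=\frac12\int_0^{\sigma^{-2}}\mathrm{mmse}(s)\,ds,$$

where $\mathrm{mmse}(s)$ is the least mean-square error in estimating $S$ from $S+s^{-1/2}g$.

By Lemma 3, reading $j$ therefore carries at most $\sqrt a\,w(I_j)/\sigma$ nats, conditionally on the earlier readings. The chain rule bounds the total by $\sqrt a/\sigma$. For this task it follows that

$$\sqrt a\,\sigma_\lambda\le24/r,\qquad\rho_\lambda\ge\tfrac1{45}(\sqrt a\,\sigma_\lambda)^{1/2}.$$

Thus the factor $\sqrt a$ in Theorem 4 cannot be replaced by a smaller power of $a$, and the exponent $1/5$ cannot be raised above $1/2$.

The lower bound of Theorem 4 is tight up to its constant. For $T=a=1$ and the classes $\{s\}$ and $\{-s\}$ with $0<s\le1$, Lemma 1(i) and the feature $\psi_1(u)=u$ give $\rho_\lambda\le w_1s\le\sigma_\lambda$.

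### B. Few Glimpses Do Not Imply Certifiability

Let $N=2^r$ and $T=2N$. Index the first $N$ times by $\tau\in\mathbb F_2^r$, and take the $2N$ sequences

$$x(\tau)=(-1)^{\beta\cdot\tau+\beta_0},\qquad\beta\in\mathbb F_2^r,\ \beta_0\in\mathbb F_2,$$

each followed by $N$ zero frames. Divide them into two classes of equal size in any way.

Two of these sequences differ in at least half of the first $N$ frames, so $O(\log T)$ random glimpses identify the sequence. Under the uniform distribution, however, the frames are pairwise independent, and

$$v\le\max_{t\le N}w_t=(1-\lambda)\lambda^N\le\frac1{eN}\le\frac1T. \tag{9}$$

Corollary 1 gives $\rho_\lambda\le8T^{-1/5}$ for every $\lambda$. The classes are at $\ell_\infty$-distance $2$, so an unrestricted classifier could tolerate every perturbation smaller than $1$.

### C. The Choice of Norm

Let $T=4r$. The first $2r$ frames take values $\pm1$, and the others are zero. Class 1 consists of the sequences with $x(2i)=x(2i-1)$ for all $i\le r$. Class 2 consists of those with $x(2i)=-x(2i-1)$ for all $i\le r$.

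Under the uniform distribution on the union, the frames are pairwise independent, and (9) holds with $N=2r$. Every Euclidean stable classifier therefore has radius at most $8T^{-1/5}$.

Now measure states in the maximum norm. Set $\lambda=1-1/T$ and $w=1/(eT)$. Starting from zero in $\mathbb R^2$, use

$$G_t((z_1,z_2),u)=\begin{cases}(z_1+wu,\ z_2-wu),&t\text{ odd},\\ \max\{z_1+wu,\ z_2-wu\}\,(1,1),&t\text{ even}.\end{cases}$$

These maps satisfy (2) in the maximum norm. Each pair of frames adds $w|x(2i-1)+x(2i)|$ to both coordinates. The two classes end at $(1,1)/(2e)$ and $(0,0)$, so a threshold on the first coordinate has margin $1/(4e)$.

Clip the outputs to $[-1,1]^2$ and add the clock (3), whose Lipschitz estimates also hold in the maximum norm. For $\mu$ close to $\lambda$, the result has three state coordinates and certified radius at least $1/11$, for every $r$.

The Euclidean hypothesis is therefore essential, even in dimension three. In particular, our upper bounds do not automatically apply to the LSTM constraint used in the experiments of [1], which comes from a maximum-norm analysis in [3].

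## VIII. Conclusion

Euclidean contraction limits certification even with unlimited width and arbitrarily long memory. At radius $\rho$, the worst-case number of random glimpses needed is of order $\rho^{-2}$, and the logarithm of the largest number of classes is of order $a\rho^{-2}$. Up to polynomial losses, the certifiable tasks are exactly those solvable by noisy pooling. We have not determined the best exponent in the upper bound of Theorem 4, which lies between $1/5$ and $1/2$.
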